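# Optimization-Free Constrained Control with Arbitrarily Small Conservatism on Compact Sets: A Converse Theorem for Control-Affine Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This letter proves a converse theorem for the closed-form, CBF-based reference governor of Nakano, Garone and Notomista. The plant is smooth, control-affine and free of disturbances, with $n$ states and a stabilizable linearization at each set-point. The state constraint is any open set, and the input constraint is open and convex. We first show that the set of all states that can be steered safely to a set-point is the union of $n+1$ open sets, each safely stabilized by one smooth feedback law. We then show that any continuous cost bound that open-loop control meets strictly on a compact set is also met by the governor, for a suitable smooth prestabilizer and safety margin. For a fixed set-point, the governor is initialized by comparing $n+1$ values of its barrier function. For every $n\ge2$ this number is optimal, even among dynamic Lipschitz controllers. These are existence results and give no bound on the gains.

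## I. INTRODUCTION

Infinite-horizon optimal control sets the limit of what a constrained controller can achieve, both in the states it can handle and in the cost it pays. Explicit Reference Governors (ERGs) [2], [3] and Control Barrier Functions (CBFs) [4] replace it with much cheaper computations. Freire and Nicotra [5] showed that the Dynamic Safety Margin (DSM) of an ERG is a CBF for the plant augmented with its reference. Nakano, Garone and Notomista [1] built on this to obtain a closed-form reference update that is always feasible, because freezing the reference is always safe.

This guarantee appears to have a price. The state must always lie in a Lyapunov level set of a smooth static feedback. The region of attraction of such a feedback is diffeomorphic to $\mathbb R^n$ [6], whereas the set of safely controllable states need not be, and optimal feedback is typically discontinuous. Smooth CBFs face topological obstructions of their own [7]. General constructions therefore use discontinuous or hybrid feedback [8]–[13], or libraries of local controllers [14]. This leaves open whether the conservatism of optimization-free governors comes from the architecture or from the way its ingredients are chosen.

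We show that, on compact sets, it comes only from the ingredients. For disturbance-free control-affine plants with open state constraints, open convex input constraints and linearly stabilizable set-points, we prove the following.

1. The whole safely controllable set is covered by the safe regions of attraction of $n+1$ smooth laws (Theorem 1).
2. On a compact set, a minimum of $n+1$ smooth control Lyapunov functions fits between the optimal cost for a given set-point and any continuous strict upper bound (Theorem 2).
3. The update law of [1] meets every such bound. It is safe under arbitrary set-point changes and converges without a navigation field (Theorem 3).
4. For $n\ge2$, the number $n+1$ cannot be reduced in general (Theorem 4).

The number of laws does not grow with the number of obstacles, the degree of underactuation or the required accuracy.

Section II states the problem and Section III collects the tools. Section IV constructs the governor. Section V gives the worst-case example, and Section VI concludes.

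## II. PROBLEM FORMULATION

Throughout, smooth means $C^\infty$. The plant is
$$\dot x=f(x,u)=f_0(x)+f_1(x)u,\qquad x\in\mathbb R^n,\ u\in\mathbb R^m,\tag{1}$$
with $f$ smooth. The constraints are $x\in X$ and $u\in U$, where $X$ is open and $U$ is open and convex.

Set-points are indexed by the closed unit ball $\mathcal G\subset\mathbb R^\ell$, with $\ell\ge1$. We assume a smooth map $g\mapsto(x_g,u_g)\in X\times U$, defined near $\mathcal G$, such that $f(x_g,u_g)=0$ and the linearization of (1) at $(x_g,u_g)$ is stabilizable. This map need not be injective and may be constant. The running cost $L(x,u,g)$ is smooth and nonnegative, with $L(x_g,u_g,g)=0$. These assumptions are in force in all the results.

**Definition 1 (Maximal set and optimal cost).** An input is *admissible* for $(x,r)$ if it is measurable and locally bounded, takes values in $U$, and produces from $x$ a trajectory that stays in $X$ and tends to $x_r$. The set of states with an admissible input is $\mathcal A_r$. The optimal cost $J^*(x,r)$ is the infimum of $\int_0^\infty L(x(t),u(t),r)\,dt$ over admissible inputs, and is $+\infty$ if there is none.

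**Definition 2 (Specification).** A *specification* is a nonempty compact set $K\subset\mathbb R^n\times\operatorname{int}\mathcal G$ with a continuous function $\bar J:K\to\mathbb R$. It is *achievable* if $J^*<\bar J$ on $K$. Its *dimension* $d$ is that of the affine hull of $K$.

Thus $d\le n$ for a single set-point, and $d\le n+\ell$ always. Achievability asks only for a separate open-loop input at each point of $K$. The goal is to meet every achievable specification with one closed-form governor.

## III. PRELIMINARIES

### A. The CBF-Based Reference Governor

A design consists of a prestabilizer $\kappa(x,g)$, a Lyapunov function $V(x,g)$ and a threshold $\Gamma(g)$. Our threshold will account for all constraints at once, so the barrier is the single DSM
$$H(x,g)=\Gamma(g)-V(x,g),\qquad \mathcal C=\{H\ge0\}.$$
Fix $\alpha>0$ and put $a_H=-\nabla_gH$ and $b_H=\nabla_xH\cdot f(x,\kappa)+\alpha H$. With the potential $\frac12\|g-r\|^2$, the governor of [1] is
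$$u=\kappa(x,g),\qquad \dot g=\rho^\star=(r-g)-\frac{\max\{0,\ a_H\cdot(r-g)-b_H\}}{\|a_H\|^2}\,a_H,\tag{2}$$
where the last term is zero if $a_H=0$.

**Lemma 1.** Suppose $b_H\ge0$. Then $\|\rho^\star\|^2\le(r-g)\cdot\rho^\star$, and in particular $\|\rho^\star\|\le\|r-g\|$. If also $\mu\,a_H\cdot(r-g)\le b_H$ for some $\mu\in(0,1]$, then $(r-g)\cdot\rho^\star\ge\mu\|r-g\|^2$.

*Proof.* The first claim is from [1]. It holds because $\rho^\star$ is the projection of $r-g$ onto the convex set $\{\rho:a_H\cdot\rho\le b_H\}$, which contains $0$. The second claim is immediate if the maximum in (2) is zero. Otherwise that maximum is at most $(1-\mu)\,a_H\cdot(r-g)$, and the Cauchy–Schwarz inequality gives the result. ∎

### B. Local Design

Fix an open ball $\mathcal G'\supset\mathcal G$ whose closure lies in the domain of $(x_g,u_g)$. Write $z=(x,g)\in Z=\mathbb R^n\times\mathcal G'$. Until Section IV-C, $g$ is constant along trajectories.

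The stabilizing solution of the Riccati equation depends smoothly on $g$. It gives smooth functions
$$\kappa^\circ=u_g+B(g)(x-x_g),\qquad V^\circ=(x-x_g)^{\mathsf T}P(g)(x-x_g),\quad P(g)\succ0.$$
Since $L$ is smooth, nonnegative and zero at equilibrium, $L(x,\kappa^\circ,g)=O(\|x-x_g\|^2)$. After scaling $P$, there is therefore $c_0>0$ such that, uniformly over the closure of $\mathcal G'$, the condition $V^\circ\le c_0$ implies $x\in X$, $\kappa^\circ\in U$ and
$$q^\circ:=-\nabla_xV^\circ\cdot f(x,\kappa^\circ)\ge L(x,\kappa^\circ,g)+\|x-x_g\|^2.\tag{3}$$

We use two consequences. First, $J^*$ is upper semicontinuous, and is finite wherever an admissible input exists. To see this, apply an admissible input for $z$ from points near $z$ until $V^\circ$ is small, and then switch to $\kappa^\circ$. By (3), the remaining cost is at most $V^\circ$.

Second, on a bounded interval an admissible input can be replaced by a step function with values in $U$, with arbitrarily small change in trajectory and cost. It suffices to contract the input slightly toward a point of $U$ and average it over short intervals.

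### C. Patches

Fix $c\in(0,c_0)$ and put $E=\{V^\circ<c/2\}$. Let $\chi_0=\beta(V^\circ)$, where $\beta$ is smooth, $\beta\ge3$ on $[0,c/2]$, $\beta'<0$ on $(c/2,c)$, and $\beta=0$ on $[c,\infty)$.

Given a smooth weight $w(z,u)>0$, associate with each constant input $u$ the vector field
$$F_u(z)=(f(x,u),0)/w(z,u).$$
Its orbits are trajectories of (1), parametrized by the *weighted time* $\int w\,dt$. The next definition adapts the patches of Ancona and Bressan [9].

**Definition 3 (Patch list).** A *patch list* is a finite or countable sequence $(u_i,\chi_i)$, $i=1,2,\dots$, with the following properties. Each $u_i$ lies in $U$, and $F_i:=F_{u_i}$ is bounded, with flow $\Phi^i$. Each $\chi_i\ge0$ is smooth with compact support in $Z$, and
$$F_i\cdot\nabla\chi_i\ge\chi_i\quad\text{outside }Y_i:=\bigcup_{0\le j<i}\{\chi_j\ge3\}.\tag{4}$$
For a continuous $W\ge0$ and $\delta>0$, the list is *$(W,\delta)$-efficient* if, whenever $i\ge1$ and $\chi_i(z)>0$,
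$$t+W(\Phi^i_tz)\le W(z)+\delta\tag{5}$$
for all $t\ge0$ up to the first arrival in $Y_i$.

**Lemma 2.** Let $F=F_u$ be bounded, with flow $\Phi$. Let $b\ge0$ be smooth with compact support in $Z$, and let $T>0$. Then
$$\chi(z)=\int_0^Te^{-t}\,b(\Phi_tz)\,dt$$
is smooth with compact support. It is positive exactly when $b(\Phi_tz)>0$ for some $t\in[0,T]$, and $F\cdot\nabla\chi\ge\chi$ outside the support of $b$.

*Proof.* The first claims follow from the formula. Integration by parts gives $F\cdot\nabla\chi=\chi+e^{-T}\,b\circ\Phi_T-b$. ∎

## IV. REFERENCE GOVERNOR DESIGN

The construction has three stages. We turn a patch list of any length into $d+1$ smooth laws, choose the list so that these laws are nearly optimal, and assemble the laws into one governor.

### A. From Patches to Smooth Feedback

**Proposition 1.** Consider a patch list and an affine subspace $S\subset\mathbb R^{n+\ell}$ of dimension $d$. Put $S_0=S\cap\bigcup_{i\ge0}\{\chi_i\ge3\}$. There are open sets $\Omega_a\subset\bigcup_{i\ge0}\{\chi_i>0\}$ and smooth laws $\kappa_a:\Omega_a\to U$, $a=0,\dots,d$, with the following properties.

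(a) The set $\Omega_a$ is forward invariant under $\kappa_a$. Every trajectory in it enters a forward invariant open set $E_a\subset\Omega_a$ on which $\kappa_a=\kappa^\circ$, with $\{V^\circ\le c/2\}\subset E_a\subset\{V^\circ<c\}$. Every value of $\kappa_a$ is a convex combination of the $u_i$ and of values of $\kappa^\circ$ on $\{V^\circ<c\}$.

(b) The sets $\Omega_0,\dots,\Omega_d$ cover $S_0$, and each $S_0\setminus\Omega_a$ has Lebesgue measure zero in $S$.

(c) If the list has $N$ patches and is $(W,\delta)$-efficient, the weighted time to enter $E_a$ from $z\in\Omega_a$ is at most $W(z)+3N\delta$.

*Proof.* **Step 1: a family of switching rules.** For $\theta_i=(\theta_i',\theta_i'')$ in an open ball $\Theta_i$ about the origin of $\mathbb R\times\mathbb R^{n+\ell}$, put
$$\psi_i(z)=\chi_i(z)\exp(\theta_i'+\theta_i''\cdot z),\qquad i\ge0.$$
Take the balls small enough that:

- the exponential lies in $(1/2,2)$ on the support of $\chi_i$;
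- $|\theta_i''\cdot F_i|<1$ for $i\ge1$;
- $\psi_0$ has positive derivative under $\kappa^\circ$ on $\{\psi_0=1\}$.

The last condition can be met because the derivative of $\chi_0$ under $\kappa^\circ$ has a positive lower bound where $1/2\le\chi_0\le2$.

A point with $\psi_j\le1$ for all $j<i$ lies outside $Y_i$. Hence (4) gives, for $i\ge1$,
$$F_i\cdot\nabla\psi_i>0\quad\text{wherever }\psi_i>0\text{ and }\psi_j\le1\text{ for all }j<i.\tag{6}$$

The *mode* of a point is the least $i$ with $\psi_i\ge1$. Every point of $S_0$ has a mode. In mode $i\ge1$, follow $F_i$ until some $\psi_j$ with $j<i$ reaches $1$, and then switch to the new mode. By (6), the mode stays equal to $i$ until the switch. The switch does occur, since otherwise (4) would make the bounded function $\chi_i$ grow exponentially. Mode $0$ is therefore reached after finitely many switches.

Call a switch from mode $i$ *clean* if exactly one $\psi_j$ with $j<i$ equals $1$ there and $F_i\cdot\nabla\psi_j>0$. Call a point of mode $i$ *regular* if $\psi_i>1$ at that point and all later switches are clean.

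**Step 2: $d+1$ generic rules have no common irregular point in $S_0$.** Fix $I$ and consider points of mode at most $I$. Only the parameter $\theta\in\Theta=\Theta_0\times\dots\times\Theta_I$ matters. Let $n_\theta=\dim\Theta$.

Fix modes $i_0>\dots>i_q=i$. Consider the pairs $(z,\theta)$ such that $z$ has mode $i_0$, $\psi_{i_0}(z)>1$, and the first $q$ switches are clean and visit these modes. By the implicit function theorem, these pairs form an open set, on which the point $y(z,\theta)$ where mode $i$ begins is smooth. Locally, $y$ does not depend on $\theta_j$ for any $j<i$.

If the next switch is not clean, then for some $t$ one of the following holds at $\xi=\Phi^i_t\,y(z,\theta)$:
$$(\log\psi_j,\ \log\psi_k)=0\ \ (j<k<i),\qquad\text{or}\qquad(\log\psi_j,\ F_i\cdot\nabla\log\psi_j)=0\ \ (j<i).$$
In the first case, the derivative with respect to $(\theta_j',\theta_k')$ is the identity. In the second, $\theta_j$ enters through the linear terms $\theta_j'+\theta_j''\cdot\xi$ and $\theta_j''\cdot F_i(\xi)$. These are independent because $F_i(\xi)\ne0$ by (6).

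The only other way to be irregular is $\psi_{i_0}(z)=1$, which we write as $(\log\psi_{i_0}(z),\,t)=0$. Thus every irregular pair satisfies, for some $t$, one of finitely many equations
$$G(z,\theta,t)=0\in\mathbb R^2,$$
where $G$ is smooth on an open set and its derivative in $(\theta,t)$ has rank two.

Restrict $z$ to $S$. The zero set of $G$ is a manifold of dimension $d+n_\theta-1$, so its projection to $S\times\Theta$ is null. By Fubini's theorem, for almost every $\theta$ the irregular points form a null subset of $S$.

Now suppose that one $z\in S$ is irregular for each of $\theta^{(0)},\dots,\theta^{(d)}$. Then $(z,\theta^{(0)},t_0,\dots,\theta^{(d)},t_d)$ solves $d+1$ such equations. Each equation has rank two in its own variables $(\theta^{(a)},t_a)$, so the solutions form a manifold of dimension
$$d+(d+1)(n_\theta+1)-2(d+1)=(d+1)n_\theta-1.$$
Its projection to $\Theta^{d+1}$ is null.

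Give $\prod_i\Theta_i$ the product of the normalized Lebesgue measures, and take the union of these null sets over all $I$. We obtain $\theta^{(0)},\dots,\theta^{(d)}$ such that every point of $S_0$ is regular for at least one of them, and almost every point of $S_0$ is regular for each.

**Step 3: smoothing.** Fix $\theta=\theta^{(a)}$ and put $E_a=\{\psi_0>1\}$. Let $R_{ij}$ be the set of regular points of mode $i$ whose next mode is $j$. Let $\Sigma_{ij}$ be the set of their first switching points. The sets $E_a$, $R_{ij}$ and $\Sigma_{ij}$ are pairwise disjoint.

Clean switches persist under small changes of the initial point. Hence $R_{ij}$ is open, and each $y\in\Sigma_{ij}$ has a neighborhood in which:

- points with $\psi_j<1$ belong to $R_{ij}$;
- points with $\psi_j=1$ belong to $\Sigma_{ij}$;
- points with $\psi_j>1$ are regular of mode $j$.

Consequently $\Omega_a=E_a\cup\bigcup_{j<i}(R_{ij}\cup\Sigma_{ij})$ is open and contains all regular points. This gives (b).

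Write $u_0$ for the function $\kappa^\circ$. At $y\in\Sigma_{ij}$, both $u_i$ and $u_j$ make $\psi_j$ increase strictly. For $u_i$ this is cleanness, and for $u_j$ it is (6) or the choice of $\Theta_0$. Since $f$ is affine in $u$, all convex combinations of $u_i$ and $u_j$ increase $\psi_j$ near $y$, at a rate with a positive lower bound.

Therefore $y$ has a relatively open neighborhood $\mathcal N_y$ in $R_{ij}\cup\Sigma_{ij}$ from which every trajectory driven by such combinations reaches $\Sigma_{ij}$ through $R_{ij}$. Shrink it so that
$$\mathcal N_y\subset\{\psi_i+\psi_j>2\}\cap\{\chi_j>0\}.\tag{7}$$
In case (c), shrink it further so that this passage takes weighted time less than $\delta$ and changes $W$ by less than $\delta$.

The set $\Sigma_{ij}$ is closed in the manifold with boundary $R_{ij}\cup\Sigma_{ij}$. Choose on this manifold a smooth function $\nu_{ij}$ with values in $[0,1]$, equal to $1$ near $\Sigma_{ij}$ and supported in $\bigcup_y\mathcal N_y$. Define
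$$\kappa_a=(1-\nu_{ij})u_i+\nu_{ij}u_j\ \text{ on }R_{ij}\cup\Sigma_{ij},\qquad \kappa_a=\kappa^\circ\ \text{ on }E_a.$$
Near $y\in\Sigma_{ij}$ this law equals $u_j$ on both sides of the surface. Indeed, $\psi_j+\psi_k<2$ near $y$ for every $k<j$, so $\nu_{jk}$ vanishes there by (7). Hence $\kappa_a$ is smooth on $\Omega_a$.

A trajectory in $R_{ij}$ follows an orbit of $F_i$ until it meets the support of $\nu_{ij}$. It then reaches $\Sigma_{ij}$ and crosses into the regular points of mode $j$. The modes decrease, which proves (a).

In case (c), consider the sum of the elapsed weighted time and $W$. In each mode it increases by at most $\delta$ along the orbit of $F_i$, by (5), and by at most $2\delta$ in the final passage. At most $N$ modes precede mode $0$, and $W\ge0$. This proves (c). ∎

**Theorem 1 (Exact covering of the maximal set).** For every $r\in\mathcal G$ there are open sets $\Omega_0,\dots,\Omega_n\subset X$ and smooth laws $\kappa_a:\Omega_a\to U$ such that
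$$\mathcal A_r=\Omega_0\cup\dots\cup\Omega_n.$$
Under $u=\kappa_a(x)$, the set $\Omega_a$ is forward invariant, and $x_r$ is locally exponentially stable and attracts all of $\Omega_a$. Each $\Omega_a$ has full Lebesgue measure in $\mathcal A_r$.

*Proof.* Take $w=1+\|f\|^2$, so that every $F_u$ is bounded. From $x\in\mathcal A_r$, a step input reaches $E$ while keeping the state in $X$. Let $z_k=(x,r),z_{k-1},\dots,z_0\in E$ be the endpoints of its pieces.

Apply Lemma 2 to the last piece, with $b(z_0)>0$ and $b$ supported in $E$. If the support of $b$ is small, the resulting $\chi$ is supported in $X\times\mathcal G'$. Scale it so that $\chi(z_1)>3$. Treat the preceding piece in the same way, with $b$ supported near $z_1$ and inside $\{\chi>3\}$, and continue back to $z_k$.

Countably many of these chains cover $\mathcal A_r\times\{r\}$ by their open sets $\{\chi>3\}$. Listed one after another, they form a patch list. Apply Proposition 1 with $S=\mathbb R^n\times\{r\}$ and restrict to $g=r$. The resulting sets cover $\mathcal A_r$. They are also contained in $\mathcal A_r$, because their closed-loop inputs are admissible. ∎

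### B. Nearly Optimal Lyapunov Functions

To control the cost we need $N\delta$ to be small, although $N$ grows as $\delta$ shrinks. The next proof obtains $N=O(1/h)$ with $\delta=O(h^2)$. It uses the fact that reordering the inputs over an interval of length $h$ moves the endpoint by only $O(h^2)$.

**Lemma 3.** Let $(K,\bar J)$ be an achievable specification of dimension $d$. There are $c\in(0,c_0)$, $\sigma>0$ and pairs $(\Omega_a,\kappa_a)$, $a=0,\dots,d$, that satisfy Proposition 1(a) and have the following properties. The sets $\Omega_a$ cover $K$, and $\sigma\le\|x-x_g\|^2$ wherever $V^\circ\ge c/4$. From each $z\in K\cap\Omega_a$, the state stays in $X$ and
$$\int_0^\tau(L+\sigma)\,dt<\bar J(z)-c,\tag{8}$$
where $\tau$ is the entry time into $E_a$.

*Proof.* **Step 1: a Lipschitz value function.** By upper semicontinuity, there is $\varepsilon>0$ with $J^*<\bar J-5\varepsilon$ on $K$. Fix $0<c<\min\{c_0,\varepsilon\}$ and $M>\max_K\bar J$.

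By compactness, finitely many step inputs suffice to steer every $z\in K$ to $\{V^\circ<c/4\}$ at a cost below $\bar J(z)-5\varepsilon$. Let $v_1,\dots,v_Q$ be their values and $T_0>0$ a bound on their durations. We may assume that the corresponding states lie in a compact set $X_0\subset X$, which also contains all states with $V^\circ\le c_0$. Let $U_0\subset U$ be a compact convex set containing the $v_j$ and the values of $\kappa^\circ$ on $\{V^\circ\le c_0\}$.

Choose $\sigma\le\varepsilon/T_0$ small enough for the bound in the statement. Choose $\varepsilon_0>0$ so that the closed $2\varepsilon_0$-neighborhood of $X_0$ lies in $X$. Let $p(x)\ge0$ be smooth and zero on $X_0$, with
$$p(x)\ge\frac M{\varepsilon_0}\max_{u\in U_0}\|f(x,u)\|\quad\text{if }\operatorname{dist}(x,X_0)\ge\varepsilon_0.\tag{9}$$
Put $w=L+\sigma+p$. The fields $F_{v_j}$ are then bounded.

Let $\varphi$ be Lipschitz with values in $[0,M+2]$, equal to $0$ on $\{V^\circ\le c/4\}$ and to $M+2$ outside $E$. A *path* is a finite concatenation of forward orbits of the $F_{v_j}$, and its *length* is its weighted time. Define
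$$W(z)=\inf\{T+\varphi(y):\ \text{a path of length }T\ge0\text{ joins }z\text{ to }y\}.$$
Only lengths $T\le M+2$ matter. By Gronwall's inequality, $W$ is Lipschitz on bounded sets. The set $\{W<M+2\}$ is bounded, and $W<\bar J-4\varepsilon$ on $K$. Concatenating paths shows that
$$t\mapsto t+W(z(t))\ \text{ is nondecreasing along every path.}\tag{10}$$

**Step 2: ordered paths.** A path is *$j$-ordered* if it uses $v_j,v_{j-1},\dots,v_1$ in that order, each for a possibly zero length. Let $0<h<1/4$ and $\delta=(C_1+1)h^2$, where the constant $C_1$ is specified below and does not depend on $h$. Take $h$ small enough that $\delta<h$.

For $0\le k\le\lceil M/h\rceil$ and $1\le j\le Q$, let $P_{k,j}$ be the set of $z$ from which some $j$-ordered path, of length $s$ and endpoint $y$, satisfies
$$s+W(y)<W(z)+\delta,\qquad\text{and}\qquad W(y)<kh\ \text{ or }\ y\in E.\tag{11}$$
These sets are open. We claim that
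$$\{W<(k+1)h\}\subset P_{k,Q}.\tag{12}$$

Let $W(z)<(k+1)h$, so that $W(z)<M+1$. Choose a path from $z$ of length $T$ whose value of $T+\varphi$ is below $W(z)+h^2$. Let $y'$ be its point at length $s=\min\{T,2h\}$. Then $s+W(y')<W(z)+h^2$.

Let $t_j$ be the total length for which $v_j$ is used before $y'$. Let $y$ be the endpoint of the $Q$-ordered path with these lengths. Both $y$ and $y'$ equal $z+\sum_jt_jF_{v_j}(z)+O(h^2)$, with a constant independent of $z$ and of the number of switches. Hence $W$ and $\varphi$ each differ by at most $C_1h^2$ between $y$ and $y'$, which defines $C_1$.

The first condition of (11) follows. If $s=2h$, then $W(y)<(k+1)h-2h+\delta<kh$. If $s=T$, then $\varphi(y)<W(z)+\delta<M+2$, so $y\in E$. This proves (12).

List the sets $P_{k,j}$ in lexicographic order as $P_1,\dots,P_N$, and put $P_0=E$. If $P_i=P_{k,j}$, set $u_i=v_j$. Then $K\subset P_N$ by (12). Since $N\delta=O(h)$, we can fix $h$ with $N\delta\le\varepsilon$.

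Put $O_i=P_0\cup\dots\cup P_i$. For $i\ge1$, every $z\in O_i$ admits $t\ge0$ with
$$\Phi^i_tz\in O_{i-1},\qquad t+W(\Phi^i_tz)<W(z)+\delta.\tag{13}$$
If $z\in O_{i-1}$, take $t=0$. Otherwise $z\in P_{k,j}$. Let $t$ be the length of the first piece of the path in (11), and put $z'=\Phi^i_tz$. By (10) and (11),
$$t+W(z')\le s+W(y)<W(z)+\delta,\qquad (s-t)+W(y)<W(z')+\delta.$$
If $j\ge2$, the second inequality gives $z'\in P_{k,j-1}$. If $j=1$, then $z'=y$, which lies in $E$ or, by (12), in $P_{k-1,Q}$. This proves (13).

**Step 3: the patches.** We construct compact sets $K_i\subset O_i$ by downward induction, starting from $K_N=K$. For $z\in K_i$, take $t$ from (13). By continuity, there are $T>t$ and a compact neighborhood $B_z\subset O_{i-1}$ of $\Phi^i_tz$ such that
$$T+W(y)<W(\Phi^i_{-T}y)+\delta\qquad\text{for all }y\in B_z.\tag{14}$$
Apply Lemma 2 with $b$ supported in $B_z$ and positive at $\Phi^i_tz$. The resulting function is positive at $z$. A multiple $\chi_i$ of a finite sum of these functions is at least $3$ on $K_i$. Let $K_{i-1}$ be the union of the sets $B_z$ used.

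Since $K_0\subset E$, we have $K_{i-1}\subset\{\chi_{i-1}\ge3\}\subset Y_i$ for every $i\ge1$. Lemma 2 therefore gives (4). A point with $\chi_i>0$ lies on one of the orbit segments in (14), and that segment ends in $Y_i$. By (10), the increase of $t+W$ on any part of the segment is less than $\delta$. This gives (5).

Apply Proposition 1 with $S$ the affine hull of $K$. From $z\in K\cap\Omega_a$, the weighted time to enter $E_a$ is at most $W(z)+3\varepsilon<\bar J(z)-c$, which proves (8). This weighted time is below $M$, and the inputs lie in $U_0$. By (9), a trajectory that left $X$ would need weighted time at least $M$ to reach $X_0$ afterwards. So the state stays in $X$. ∎

**Theorem 2 (Approximation of the optimal cost).** Let $(K,\bar J)$ be an achievable specification of dimension $d$, and let $M>\max_K\bar J$. There are $c_1\in(0,M)$, $\lambda>0$ and functions $\kappa_a$ and $V_a\ge0$, $a=0,\dots,d$, smooth near $\mathbb R^n\times\mathcal G$, with the following properties.

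(a) The set $D_a=\{(x,g):g\in\mathcal G,\ V_a\le M\}$ is compact. On it, $x\in X$, $\kappa_a\in U$ and
$$\nabla_xV_a\cdot f(x,\kappa_a)\le-L(x,\kappa_a,g)-\lambda\|x-x_g\|^2.\tag{15}$$

(b) $(\kappa_a,V_a)=(\kappa^\circ,V^\circ)$ where $V^\circ\le c_1$, and $V_a>c_1$ elsewhere.

(c) $J^*\le\min_aV_a<\bar J$ on $K$.

*Proof.* Take the laws of Lemma 3 and put $c_1=c/4$, which is below $M$ by (8). Choose compact sets $K^a\subset K\cap\Omega_a$ that cover $K$.

The trajectories from $K^a$ enter $E$ within a common time. Their union with $\{V^\circ\le c/2,\ g\in\mathcal G\}$ is therefore a compact subset of the open set $\Omega_a\cap(X\times\mathcal G')$. Inside this open set, choose a compact neighborhood $A_a$ of the union and a compact neighborhood $A_a'$ of $A_a$. Blend $\kappa_a$ with a constant outside $A_a'$, so that it becomes smooth on $Z$ with values in $U$.

The closed-loop speed is bounded on $A_a'$. Hence there is a smooth $p_a\ge0$, zero on $A_a$, whose integral exceeds $2M$ along every closed-loop trajectory that goes from outside $A_a'$ to $A_a$. Shrink $\mathcal G'$ so that $\{V^\circ\le c/2\}\subset A_a$ for every $a$.

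Let $\vartheta$ be a smooth function of $V^\circ$ with values in $[0,1]$, equal to $1$ for $V^\circ\le c/4$ and to $0$ for $V^\circ\ge c/2$. Define
$$q_a=\vartheta q^\circ+(1-\vartheta)\big(L(x,\kappa_a,g)+\sigma\big)+p_a,\qquad V_a(z)=\int_0^\infty q_a(z(t))\,dt.$$
Here $V_a$ is defined on the open set of points whose trajectory under $\kappa_a$ enters $\{V^\circ<c_1\}$. Locally it equals $\int_0^Tq_a\,dt+V^\circ(z(T))$ for a fixed $T$, so it is smooth. It satisfies (b), and $\nabla_xV_a\cdot f(x,\kappa_a)=-q_a$.

The set $\{V_a\le2M\}$ is forward invariant and lies in $A_a'$. Since $q_a\ge\sigma$ where $V^\circ\ge c_1$, its trajectories reach $\{V^\circ\le c_1\}$ within time $2M/\sigma$. By continuous dependence, the same holds from its limit points. These therefore lie in the domain of $V_a$, so the set is closed in $Z$.

Compose $V_a$ with a smooth nondecreasing function that is the identity on $[0,M]$, exceeds $M$ afterwards, and is constant on $[2M,\infty)$. Extending by that constant gives a smooth function on $Z$. By (3), $q_a\ge L+\min\{\sigma,\|x-x_g\|^2\}$, so (a) holds for small $\lambda$.

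For $z\in K^a$, the term $p_a$ vanishes along the trajectory. Before $E_a$ we have $q_a=L+\sigma$. Inside $E_a$ we have $q_a\le q^\circ$, whose remaining integral is at most $c$. Thus (8) gives $V_a(z)<\bar J(z)$. Finally, integrating (15) gives $J^*\le V_a$ on $D_a$. ∎

### C. Safety, Convergence and Cost

It remains to combine the $d+1$ laws into one prestabilizer. We assign them cyclically to thin slabs of the reference space. Between slabs, the threshold drops to a level at which all the laws coincide.

**Theorem 3 (Converse theorem).** Let $(K,\bar J)$ be an achievable specification of dimension $d$, and let $\alpha>0$. There are $\eta>0$ and smooth $\kappa$, $V$ and $\Gamma$, defined for $g$ near $\mathcal G$, such that $\mathcal C$ is compact and the governor (2) has the following properties.

(a) On $\mathcal C$, the constraints hold and the update $\rho=0$ is feasible. The closed loop is locally Lipschitz near $\mathcal C$, and $\mathcal C$ is forward invariant for every piecewise continuous $r(t)\in\mathcal G$.

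(b) For every constant $r\in\operatorname{int}\mathcal G$, every solution starting in $\mathcal C$ converges to $(x_r,r)$.

(c) For $(x_0,r)\in K$, let $g(0)$ maximize $H(x_0,\cdot)$ over the $d+1$ points
$$g^j=\big(\eta(\lfloor r_1/\eta\rfloor+j),\ r_2,\dots,r_\ell\big),\qquad j=0,\dots,d.$$
Then $H(x_0,g(0))>0$ and $\int_0^\infty L(x,u,r)\,dt<\bar J(x_0,r)$.

*Proof.* Take the functions of Theorem 2, and choose:

- a smooth $(d+1)$-periodic partition of unity $\omega_0,\dots,\omega_d$ on $\mathbb R$, with $\omega_a=1$ on $[a-\frac14,a+\frac14]$;
- a smooth $1$-periodic $\gamma:\mathbb R\to[c_1,M]$, equal to $M$ at the integers and to $c_1$ at distance at least $\frac14$ from them;
- a smooth radial function $\varrho\le1$ on $\mathbb R^\ell$ that is positive in $\operatorname{int}\mathcal G$, negative outside $\mathcal G$, has nonzero gradient on $\partial\mathcal G$, and equals $1$ near all set-points that occur in $K$.

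With $s=g_1/\eta$, define
$$\kappa=\sum_a\omega_a(s)\kappa_a,\qquad V=\sum_a\omega_a(s)V_a,\qquad\Gamma=\gamma(s)\varrho(g).$$

Consider a point of $\mathcal C$. It has $g\in\mathcal G$. If $s$ is within $\frac14$ of an integer, then one $\omega_a$ equals $1$ and the derivatives of all the $\omega_a$ vanish. Otherwise $V\le c_1$, and Theorem 2(b) shows that all pairs $(\kappa_a,V_a)$ equal $(\kappa^\circ,V^\circ)$ at that point. In both cases $\sum_aV_a\nabla\omega_a=0$, and $(\kappa,V,\nabla V)=(\kappa_a,V_a,\nabla V_a)$ for some $a$ with $(x,g)\in D_a$.

Hence $\mathcal C$ is compact and the constraints hold on it. Moreover, on $\mathcal C$,
$$\nabla_xV\cdot f\le-L(x,\kappa,g)-\lambda\|x-x_g\|^2,\qquad\|\nabla_gV\|\le C_2\|x-x_g\|,\qquad V\le C_2\|x-x_g\|^2,\tag{16}$$
with $C_2$ independent of $\eta$. The last two bounds hold for $V^\circ$, and hold on the rest of $D_a$ by compactness.

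(a) By (16), $b_H\ge\lambda\|x-x_g\|^2+\alpha H\ge0$ on $\mathcal C$, so $\rho=0$ is feasible. If $b_H=0$, then $x=x_g$ and $\Gamma(g)=0$. In that case
$$g\in\partial\mathcal G,\quad\text{and}\quad a_H=-\gamma\nabla\varrho\ \text{ is a positive multiple of }g.\tag{17}$$
So $a_H$ and $b_H$ never vanish together on $\mathcal C$. Near a point with $a_H=0$, the correction term in (2) is therefore zero. It follows that, near $\mathcal C$, the law is locally Lipschitz and $\dot H\ge-\alpha H$. This gives invariance.

(b) As in [1], consider $V+\frac k2\|g-r\|^2$ with $k>C_2^2/(4\lambda)$. By Lemma 1 and (16), its derivative is at most
$$-\lambda\|x-x_g\|^2+C_2\|x-x_g\|\,\|\rho^\star\|-k\|\rho^\star\|^2,$$
which is negative definite in the two norms. By LaSalle's principle, every limit point has $x=x_g$ and $\rho^\star=0$.

Suppose $g\ne r$ at such a point. Then (2) shows that $r-g$ is a positive multiple of $a_H$ and that $b_H=a_H\cdot\rho^\star=0$. By (17), $r$ lies outside $\mathcal G$, a contradiction.

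(c) All constants below are independent of $\eta$ and of the point of $K$. We have $\|g^j-r\|\le(d+1)\eta$. For small $\eta$, $\Gamma(g^j)=M$ and $V(\cdot,g^j)=V_a(\cdot,g^j)$, where $a$ takes every value as $j$ varies. Hence
$$V(x_0,g(0))\le\min_aV_a(x_0,r)+O(\eta)<M,\tag{18}$$
and so $H(x_0,g(0))>0$.

By Lemma 1, $\|g-r\|$ is nonincreasing and $\|\rho^\star\|\le\|g-r\|\le(d+1)\eta$. In particular, $\varrho(g)=1$ throughout. By (16),
$$\dot V\le-(\lambda/C_2)V+O(\eta).$$
For small $\eta$, there is thus a time $T_1$, independent of $\eta$, after which $V\le c_1/2$ and hence $b_H\ge\alpha c_1/2$.

Since $\|a_H\|=O(1/\eta)$, the product $a_H\cdot(r-g)$ is bounded independently of $\eta$. After $T_1$, the second part of Lemma 1 therefore applies with a fixed $\mu>0$, and $\|g-r\|$ decays at rate at least $\mu$. Consequently
$$\int_0^\infty\|g-r\|\,dt\le(d+1)\eta\,(T_1+1/\mu).$$

Finally, (16) and the Lipschitz continuity of $L$ on compact sets give $L(x,u,r)\le-\dot V+C_3\|g-r\|$. Integrating and using (18) bounds the cost by $\min_aV_a(x_0,r)+O(\eta)$. The continuous function $\bar J-\min_aV_a$ is positive on the compact set $K$, so a small $\eta$ completes the proof. ∎

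**Corollary 1.** Fix $r\in\operatorname{int}\mathcal G$ and a compact set $K_0\subset\mathcal A_r$. Some governor (2), with at most $n+1$ candidate initial references, steers all of $K_0$ safely to $x_r$. If $J^*(\cdot,r)$ is continuous on $K_0$, then for any $\varepsilon>0$ the governor can be chosen with cost below $J^*+\varepsilon$ throughout $K_0$.

*Proof.* The finite upper semicontinuous function $J^*(\cdot,r)$ is bounded on $K_0$. Apply Theorem 3 to $K_0\times\{r\}$, with $\bar J$ a large constant for the first claim and $\bar J=J^*+\varepsilon$ for the second. ∎

### D. Discussion and Comparison

*1) Comparison with earlier results.* The results of [1]–[3] and [5] start from a given prestabilizer and Lyapunov function and deduce safety. Theorem 3 starts from open-loop achievability, which any controller needs, and produces these ingredients. The update law and the composite Lyapunov argument in part (b) are those of [1].

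Discontinuous stabilization of asymptotically controllable systems is due to Clarke, Ledyaev, Sontag and Subbotin [8]. Ordered patches come from Ancona and Bressan [9]. Nearly optimal, state-constrained and hybrid versions appear in [10], [11] and [12]. These controllers switch along a trajectory, and their number of patches is not bounded in terms of $n$. Neither is the size of the libraries in [14]. Rifford [13] constructed almost globally stabilizing feedback that is smooth on an open dense set, which anticipates the full-measure part of Theorem 1.

Converse Lyapunov–barrier theorems based on Zubov's equation are given in [15]. Vinter [16] represented the optimal cost from below by smooth subsolutions of the Hamilton–Jacobi equation. Theorem 2 approximates it from above by a fixed number of smooth supersolutions.

The idea of counting continuous rules by dimension comes from Lusternik–Schnirelmann theory and Farber's topological complexity [17]. There, a rule assigns arbitrary paths. Here, all paths of one rule must solve a single smooth closed-loop equation and respect the drift, the constraints and the cost bound. We know of no earlier dimension-only bound in this setting.

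*2) Scope and implementation.* The proofs do not bound the gains or the offline effort, and the constructed $\kappa$ varies rapidly with $g_1$. Disturbances are not treated. Because the constraint sets are open, maneuvers that must touch their boundary are excluded from $\mathcal A_r$ and $J^*$.

The cost guarantee concerns the set-point in force at initialization. Resetting $g$ to any value with $H\ge0$ is safe, so the selection in Theorem 3(c) can be repeated after a set-point change whenever the new pair $(x,r)$ lies in $K$. A plant that is not affine in $u$ can be treated after appending $\dot u=v$, in which case the results refer to the extended plant with $n+m$ states.

## V. WORST-CASE EXAMPLE

We now show that $n+1$ is optimal even when no cost is imposed. We use the following form of the Knaster–Kuratowski–Mazurkiewicz (KKM) lemma [18]: if $n+1$ relatively open sets cover an $n$-simplex, and the $i$-th set misses the $i$-th facet, then the sets have a common point.

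Let $n\ge2$, and let $e_0,\dots,e_n$ be the unit vertices of a regular simplex centered at the origin. Consider
$$\dot x=\phi(\|x\|)\,x+u,\qquad\|u\|<1,$$
where $\phi\ge0$ is smooth, equals $1$ on $[0,n+2]$, and vanishes on $[n+3,\infty)$. On the sphere $\mathbb S$ of radius $n+1$, define the disjoint gates
$$G_i=\{x\in\mathbb S:\ e_i\cdot x>e_j\cdot x\text{ for all }j\ne i\}.$$
Let $X$ be $\mathbb R^n$ without the closed set $\mathbb S\setminus\bigcup_iG_i$. The family of set-points is constant, with $\|x_r\|=n+4$ and $u_r=0$. The simplex
$$K_0=\{x:\ e_i\cdot x\ge-1\text{ for all }i\}$$
has vertices $ne_i$ and lies inside $\mathbb S$.

**Theorem 4 (Optimality of $n+1$).** For this plant, $K_0\subset\mathcal A_r$. Consider any finite family of locally Lipschitz controllers, static or dynamic, each with an initial controller state that depends continuously on $x(0)$. If every point of $K_0$ is steered safely to $x_r$ by some member, then the family has at least $n+1$ members.

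*Proof.* Inside $\mathbb S$, a constant input gives $x(t)=e^t(x_0+u)-u$. This is a ray from $x_0$ in the direction $x_0+u$. As $u$ varies, the exit points fill a nonempty open subset of $\mathbb S$, which meets the dense set $\bigcup_iG_i$. After the exit, the input $x/(2\|x\|)$ carries the state to the sphere of radius $n+4$. There the drift vanishes, and the state can follow that sphere to $x_r$. Hence $K_0\subset\mathcal A_r$.

Let $O_{a,i}$ be the set of $x_0\in K_0$ from which controller $a$ first meets $\mathbb S$ in $G_i$, with inputs in $U$ up to that time. The crossing is transversal, because $x\cdot\dot x>0$ on $\mathbb S$. So $O_{a,i}$ is relatively open. For fixed $a$, these sets are disjoint. Every safe trajectory to $x_r$ passes through a gate, so the sets $O_i=\bigcup_aO_{a,i}$ cover $K_0$.

Until the exit, $y=e_i\cdot x$ satisfies $\dot y<y+1$. Thus $y(0)=-1$ forces $y\le-1$ up to the exit. On $G_i$, however, $y>0$, because $\sum_je_j\cdot x=0$. Therefore $O_i$ misses the facet $\{e_i\cdot x=-1\}$.

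By the KKM lemma, some $x_0$ belongs to all of $O_0,\dots,O_n$. Each controller sends $x_0$ through at most one gate, so there are at least $n+1$ controllers. ∎

A locally Lipschitz governor with a fixed initial reference is one such controller. Hence the count $n+1$ is optimal in Theorem 1, in Corollary 1, and in Theorems 2 and 3 for a single set-point. We do not claim that $n+\ell+1$ is optimal when the set-point varies.

## VI. CONCLUSION

For disturbance-free control-affine plants under the assumptions of Section II, $n+1$ smooth feedback laws cover the maximal safely controllable set exactly, and for $n\ge2$ fewer do not suffice in general. On compact sets, the closed-form CBF-based reference governor can be designed to meet every continuous cost bound that open-loop control meets strictly. Its only discrete operation is a comparison of $n+1$ barrier values at initialization, or at most $n+\ell+1$ when the specification ranges over set-points. Bounding the gains and the offline complexity of such designs remains open.

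## REFERENCES

[1] S. Nakano, E. Garone, and G. Notomista, "Optimization-free constrained control with guaranteed recursive feasibility: A CBF-based reference governor approach," arXiv:2604.04001, 2026.

[2] E. Garone and M. M. Nicotra, "Explicit reference governor for constrained nonlinear systems," *IEEE Trans. Autom. Control*, vol. 61, 2016.

[3] M. M. Nicotra and E. Garone, "The explicit reference governor: A general framework for the closed-form control of constrained nonlinear systems," *IEEE Control Syst. Mag.*, vol. 38, 2018.

[4] A. D. Ames, S. Coogan, M. Egerstedt, G. Notomista, K. Sreenath, and P. Tabuada, "Control barrier functions: Theory and applications," in *Proc. European Control Conf.*, 2019.

[5] V. Freire and M. M. Nicotra, "Using dynamic safety margins as control barrier functions," arXiv:2404.01445.

[6] F. W. Wilson, "The structure of the level surfaces of a Lyapunov function," *J. Differential Equations*, vol. 3, 1967.

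[7] M. de Sa and A. D. Ames, "Topological obstructions to the existence of control barrier functions," arXiv:2603.18422, 2026.

[8] F. H. Clarke, Yu. S. Ledyaev, E. D. Sontag, and A. I. Subbotin, "Asymptotic controllability implies feedback stabilization," *IEEE Trans. Autom. Control*, vol. 42, 1997.

[9] F. Ancona and A. Bressan, "Patchy vector fields and asymptotic stabilization," *ESAIM Control Optim. Calc. Var.*, vol. 4, 1999.

[10] F. Ancona and A. Bressan, "Nearly time optimal stabilizing patchy feedbacks," *Ann. Inst. H. Poincaré Anal. Non Linéaire*, vol. 24, 2007; A. Bressan and F. S. Priuli, "Nearly optimal patchy feedbacks," *Discrete Contin. Dyn. Syst.*, vol. 21, 2008.

[11] F. S. Priuli, "State constrained patchy feedback stabilization," *Math. Control Relat. Fields*, vol. 5, 2015.

[12] R. Goebel, C. Prieur, and A. R. Teel, "Smooth patchy control Lyapunov functions," *Automatica*, vol. 45, 2009.

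[13] L. Rifford, "Stratified semiconcave control-Lyapunov functions and the stabilization problem," *Ann. Inst. H. Poincaré Anal. Non Linéaire*, vol. 22, 2005.

[14] R. Tedrake, I. R. Manchester, M. Tobenkin, and J. W. Roberts, "LQR-trees: Feedback motion planning via sums-of-squares verification," *Int. J. Robot. Res.*, vol. 29, 2010.

[15] Y. Meng and J. Liu, "Characterization of safe stabilization and control Lyapunov-barrier functions via Zubov equation formulation," arXiv:2604.00941, 2026.

[16] R. Vinter, "Convex duality and nonlinear optimal control," *SIAM J. Control Optim.*, vol. 31, 1993.

[17] M. Farber, "Topological complexity of motion planning," *Discrete Comput. Geom.*, vol. 29, 2003.

[18] B. Knaster, C. Kuratowski, and S. Mazurkiewicz, "Ein Beweis des Fixpunktsatzes für n-dimensionale Simplexe," *Fund. Math.*, vol. 14, 1929.
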